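# Diagonals of Separately Convex Functions. A Strict Hierarchy of Banach Spaces beyond UMD

Claude

*Autonomous unpublished manuscript*

Es sei $d(X)$ die kleinste Zahl $d\ge2$, für die jede gleichmäßig stetige Funktion auf der Einheitskugel des Banachraumes $X$ gleichmäßiger Grenzwert von Funktionen $F(x,\dots,x)$ ist, wobei $F$ in jeder ihrer $d$ Variablen konvex und auf beschränkten Mengen beschränkt ist. Die Bedingung $d(X)\le d$ wird durch eine Martingalungleichung charakterisiert; für $d=2$ ist sie die UMD-Eigenschaft. Jede ganze Zahl $d\ge3$ tritt als $d(X)$ eines separablen superreflexiven Raumes auf. Daraus ergeben sich Folgerungen für blockkonvexe Umformulierungen von Optimierungsaufgaben.

Пусть $d(X)$ — наименьшее $d\ge2$, при котором каждая равномерно непрерывная функция на единичном шаре банахова пространства $X$ является равномерным пределом функций $F(x,\dots,x)$, где $F$ выпукла по каждой из $d$ переменных и ограничена на ограниченных множествах. Условие $d(X)\le d$ характеризуется мартингальным неравенством; при $d=2$ оно совпадает со свойством UMD. Каждое целое $d\ge3$ равно $d(X)$ для некоторого сепарабельного суперрефлексивного пространства. Отсюда выводятся следствия для блочно-выпуклых переформулировок задач оптимизации.

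Let $d(X)$ be the least $d\ge2$ such that every uniformly continuous function on the unit ball of the Banach space $X$ is a uniform limit of functions $F(x,\dots,x)$, where $F$ is convex in each of its $d$ variables and bounded on bounded sets. The condition $d(X)\le d$ is characterized by a martingale inequality; for $d=2$ it is the UMD property. Every integer $d\ge3$ is shown to equal $d(X)$ for some separable superreflexive space. Consequences for block convex reformulations of optimization problems are deduced.

## 1. Introduction

STUDNIARSKI [12: Corollary 3] showed how convexity in one variable yields a first order convex approximation on a Cartesian product. Repeated use of this result covers every function $g(x)=F(x,\dots,x)$ with $F$ continuous and convex in each variable. Such a *diagonal* $g$ need not be convex, yet it obeys a mean value theorem involving only subgradients of convex functions. Functions like $F$ are also the objectives of block coordinate methods [14]. We ask how large the class of diagonals is, and whether it grows with the number of variables. The exact description of diagonals on the real line is a question of TARTAR [13], studied by KURKA and POKORNÝ [8]. Here we consider uniform approximation in Banach spaces, where the obstruction lies in the geometry of the space.

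Two earlier results are closest to ours. CEPEDELLO BOISO [3] proved that Lipschitz functions can be approximated, uniformly on bounded sets, by differences of convex functions bounded on bounded sets exactly when the space is superreflexive. BURKHOLDER [2] characterized the UMD spaces (those in which martingale differences are unconditional) by the existence of a certain separately convex function of two variables. These spaces form a proper subclass of the superreflexive ones [11]. We know of no corresponding study of three or more variables.

In Section 2 we adapt Burkholder's method to show that diagonals in $d$ variables either approximate all uniformly continuous functions on the ball or satisfy a maximum principle, and that a martingale inequality decides which (Theorem 1). For $d=2$ the first alternative is the UMD property, and for every $d$ it implies superreflexivity. The main result is Theorem 2: *each additional variable strictly enlarges the class of spaces in which approximation is possible*. In particular, the three-variable analogue of Burkholder's condition does not imply UMD. Section 4 treats block convex reformulations of minimization problems.

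In what follows, $X\ne\{0\}$ is a real Banach space with closed unit ball $B$, and $d\ge2$. For $x=(x_1,\dots,x_d)\in X^d$ we put

$$\|x\|=\max_i\|x_i\|,\qquad D(x)=\max_{i,j}\|x_i-x_j\|.$$

A function $F$ is *separately convex* if it is convex in each $x_i$. Its diagonal is $F^\Delta(a)=F(a,\dots,a)$. By $\mathcal S_d(X)$ we denote the set of separately convex $F:X^d\to\mathbf R$ which are bounded on bounded sets. A bounded separately convex function on $(rB)^d$ is Lipschitzian on $(\frac r2B)^d$, by the usual estimate applied in each variable.

Let $d(X)$ be the least $d\ge2$ such that every uniformly continuous $g:B\to\mathbf R$ is a uniform limit on $B$ of functions $F^\Delta$ with $F\in\mathcal S_d(X)$. If there is no such $d$, put $d(X)=\infty$. Since idle variables may be added, approximation is possible for every $d\ge d(X)$.

## 2. Diagonals and martingales

Let $\omega_1,\dots,\omega_N$ be independent random signs, and let $\mathcal F_k$ be generated by the first $k$ of them. A *$d$-martingale* in $X$ is a sequence

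$$y(k)=\sum_{l\le k}\omega_l\,x_l(\omega_1,\dots,\omega_{l-1})\in X^d\qquad(0\le k\le N)$$

where $x_l$ takes its values in a single factor of $X^d$, whose index $i_l$ is not random. We write $y=(y_1,\dots,y_d)$ for $y(N)$, and $y^*=\max_k\|y(k)\|$. Stopping times may be infinite, and $y(\infty)=y$. By inserting zero terms, two $d$-martingales can be given the same sequence $(i_l)$.

Only one variable moves at each step. Hence

$$\|y(k)-y(k-1)\|=D(y(k)-y(k-1))\le D(y(k))+D(y(k-1)),\tag{1}$$

and $\mathsf EF(x+y(k))$ is non-decreasing in $k$ for separately convex $F$.

For $0<\delta<1$ we consider the condition

$$\text{every $d$-martingale with } D(y(k))\le\delta \text{ for all $k$ satisfies } \mathsf P(y^*\ge1)\le1-\delta.\tag{2}$$

**Proposition 1:** *If (2) holds and $1<p<\infty$, then there is $C$, depending only on $\delta$ and $p$, such that*

$$\mathsf E\|y\|^p\le C^p\,\mathsf ED(y)^p\quad\textit{for all $d$-martingales}.\tag{3}$$

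**Proof:** We use the good-$\lambda$ method [1, 2]. Suppose first that $D(y(k))\le\delta/2$ for all $k$. Stop each time the martingale has moved by at least $1$ since the previous stop. By (1) it has then moved by less than $2$. By (2), the conditional probability of a further stop is at most $1-\delta$. Thus

$$\mathsf P(y^*\ge2q)\le(1-\delta)^q\qquad(q=1,2,\dots).\tag{4}$$

Now let $y$ be arbitrary. Put $D^*=\max_kD(y(k))$ and $\varepsilon=\delta/(48q)$, and let $\lambda>0$. Let $\tau$ be the first $k$ with $\|y(k)\|>\lambda$. Let $\theta$ be the first $k$ with $D(y(k))>\varepsilon\lambda$ or $\|y(k+1)-y(k)\|>2\varepsilon\lambda$. Both are stopping times.

The martingale $z(k)=y(k\wedge\theta)-y(k\wedge\theta\wedge\tau)$ satisfies $D(z(k))\le6\varepsilon\lambda$. If $y^*>2\lambda$ and $D^*\le\varepsilon\lambda$, then (1) gives $\theta=\infty$ and $z^*>\lambda/2$. Apply (4) to $\delta z/(12\varepsilon\lambda)$ on each atom of $\mathcal F_\tau$ in $\{\tau<\infty\}$. We obtain

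$$\mathsf P(y^*>2\lambda)\le\mathsf P(D^*>\varepsilon\lambda)+(1-\delta)^q\,\mathsf P(y^*>\lambda).$$

Choose $q$ with $2^p(1-\delta)^q\le1/2$ and integrate against $p\lambda^{p-1}d\lambda$. Doob's inequality for the submartingale $D(y(k))$ then gives (3) ■

**Theorem 1:** *For $1<p<\infty$ the following conditions are equivalent:*

a) *$d(X)\le d$;*

b) *there are a bounded separately convex $F:B^d\to\mathbf R$ and a non-empty open set $G\subset\frac14B$ with $\sup_GF^\Delta>\sup_{\partial G}F^\Delta$;*

c) *(3) holds for some $C$;*

d) *there are $U\in\mathcal S_d(X)$ and $C'$ such that*

$$-C'\|x\|^p\le U(x)\le C'D(x)^p-\|x\|^p\qquad(x\in X^d).\tag{5}$$

**Proof:** To obtain b) from a), approximate $-\|\cdot\|$.

Assume b). Choose $a\in G$ and add a constant to $F$ so that $F^\Delta(a)=0$ and $F^\Delta\le-\gamma<0$ on $\partial G$. Let $L$ be both a bound and a Lipschitz constant for $F$ on $(\frac12B)^d$. Take $\delta\le1/12$ with $3L\delta\le\gamma/2$.

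Let $D(y(k))\le\delta$ for all $k$, and stop $(a,\dots,a)+y(k)$ when its first component leaves $G$. This happens whenever $y^*\ge1$. By (1), the stopped process stays in $(\frac12B)^d$, and at the exit time it is within $3\delta$ of a point $(u,\dots,u)$ with $u\in\partial G$. If $\mathsf P(y^*\ge1)>1-\delta$, then taking the expectation of $F$ gives $0\le-(1-\delta)\gamma/2+\delta L$, which is false. So (2) holds, and Proposition 1 gives c).

Assume c), and put

$$U(x)=\inf\,\mathsf E\big[(2C)^pD(x+y)^p-\|x+y\|^p\big],$$

the infimum being over all $d$-martingales. The choice $y=0$ gives the upper bound in (5). The lower bound follows from

$$(\mathsf E\|x+y\|^p)^{1/p}\le(1+2C)\|x\|+C(\mathsf ED(x+y)^p)^{1/p}.$$

Suppose that $x^+$ and $x^-$ differ in one variable. From their midpoint we may step to $x^\pm$ and continue with nearly optimal martingales. Hence $U$ is midpoint convex in each variable. Being bounded on bounded sets, it is separately convex. This proves d).

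Assume d). Let $g$ be uniformly continuous on $B$ and let $\varepsilon>0$. For large $\lambda$ we have $g(a)-\lambda\|u-a\|^p\le g(u)+\varepsilon$ for all $a,u\in B$. The function

$$F(x)=\sup_{a\in B}\big[g(a)+\lambda U(x_1-a,\dots,x_d-a)\big]\tag{6}$$

belongs to $\mathcal S_d(X)$, and $g\le F^\Delta\le g+\varepsilon$ on $B$ ■

**Remark:** For $d=2$, inequality (3) bounds $y_1+y_2$ in $L^p$ by its transform $y_1-y_2$. This is the UMD inequality for dyadic martingales, which is equivalent to the general one (see [2], [5: Chapter 4]). Thus $d(X)=2$ if and only if $X$ is a UMD space. This case of Theorem 1 is essentially Burkholder's theorem.

**Proposition 2:** *If $d(X)<\infty$, then there are $p\in\,]1,2]$, a constant $C$ and an equivalent norm $\|\cdot\|_0$ such that*

$$\|a+h\|_0^p+\|a-h\|_0^p\le2\|a\|_0^p+C\|h\|^p\qquad(a,h\in X).\tag{7}$$

*In particular, $X$ is superreflexive.*

**Proof:** Let $d=d(X)$. Suppose that $X$ contains the spaces $\ell_1^n$ uniformly. Given a real $d$-martingale $y$, apply (3) to the $d$-martingale $\omega\mapsto y(\omega\,\cdot)$ in $L^1(\{-1,1\}^N)$, where signs are multiplied coordinatewise. The norms involved do not depend on $\omega$, so we obtain (3) for $X=\mathbf R$ and $p=1$. The construction above then gives a positively homogeneous, Lipschitzian, separately convex $U$ on $\mathbf R^d$ with $U^\Delta(\pm1)\le-1$.

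This is impossible, because such a function has a linear minorant (cf. KIRCHHEIM and KRISTENSEN [7]). Indeed, $s\mapsto U(s,x')-sU(1,0)$ is convex and is bounded for $s\ge0$, so it is non-increasing. Its limit as $s\to+\infty$ is a function of the same kind in $d-1$ variables, and induction applies.

By [9], a space not containing the $\ell_1^n$ uniformly has Rademacher type $p$ for some $p\in\,]1,2]$. Let $f_1,\dots,f_N$ be dyadic martingale differences in $X$. Choose the indices $i_k$ independently and uniformly, and put $y_i=\sum_{i_k=i}f_k$. By (3),

$$\mathsf E\Big\|\sum_kf_k\Big\|^p\le(dC)^p\sum_{i,j}\mathsf E\|y_i-y_j\|^p.$$

The coefficients of the $f_k$ in $y_i-y_j$ are independent, symmetric and bounded by $1$. Averaging over the indices gives $\mathsf E\|\sum f_k\|^p\le C_1\sum\mathsf E\|f_k\|^p$. By PISIER's renorming theorem [10], this inequality for dyadic martingales implies (7) ■

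## 3. The hierarchy theorem

The number of variables enters our construction through the following elementary fact.

**Proposition 3:** *Let $\xi_1,\dots,\xi_d$ be pairwise orthogonal vectors in a Hilbert space $\mathcal H$. Let $V$ be a Euclidean space of dimension $d-2$, let $\Phi:V\to\mathcal H$ be linear, and let $\lambda>0$. Put*

$$Q(\xi)=\min_{c\in V}\big(\|\xi-\Phi c\|^2+\lambda|c|^2\big).$$

*Then $Q(\xi_1)\le9\max_iQ(\xi_i-\xi_1)$.*

**Proof:** We have $Q(\xi)=\|\xi\|^2-|\Psi\xi|^2$ with $\Psi=(\Phi^*\Phi+\lambda)^{-1/2}\Phi^*$. So $Q$ is a non-negative quadratic form. For $i\ne j$ its bilinear form takes at $(\xi_i,\xi_j)$ the value $-\langle b_i,b_j\rangle$, where $b_i=\Psi\xi_i\in V$.

It is classical that the products $\langle b_i,b_j\rangle$, $i\neq j$, cannot all be negative. Otherwise, write a linear dependence among $b_1,\dots,b_{d-1}$ as an equality of two combinations with positive coefficients and disjoint index sets, not both empty. Their common value $w$ would satisfy $|w|^2\le0$ and $\langle w,b_d\rangle<0$.

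Hence $Q(\xi_i)\le Q(\xi_i-\xi_j)$ for some $i\ne j$. The triangle inequality for $\sqrt Q$ completes the proof ■

We shall use the branches of a tree, as in JAMES's space [6], and a weighted sum of interpolation norms, as in [4]. Fix $d\ge3$ and put

$$m=d-1,\qquad V=\{c\in\mathbf R^m\mid c_1+\dots+c_m=0\}.$$

The spaces $V$ and $V^d$ carry the Euclidean norm $|\cdot|$. The coordinates of $c\in V$ are extended periodically: $c_{k+m}=c_k$.

For $n\ge2$, let $T$ be the set of non-empty words $v$ of length $|v|\le n$ in the alphabet $\{1,\dots,n\}$. Let $\Sigma$ be the set of words of length $n$. We write $u\le v$ if $u$ is a prefix of $v$. Let $H=\mathbf R^T$, with the norm given by

$$|x|_H^2=\frac1n\sum_{v\in T}x_v^2 .$$

For a vector-valued function $\mu$ on $\Sigma$, put $\mu[v]=\sum_{\sigma\ge v}\mu(\sigma)$ and $\|\mu\|_1=\sum_\sigma|\mu(\sigma)|$. For $\mu:\Sigma\to V$ define $A\mu\in H$ by

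$$(A\mu)_v=(\mu[v])_{|v|}.$$

Then $|A\mu|_H\le\|\mu\|_1$. For $0<t\le1$ put

$$K(t,x)=\min_{\mu:\Sigma\to V}\big(|x-A\mu|_H+t\|\mu\|_1\big).$$

This is a norm on $H$. It is non-decreasing in $t$, and $K(1,x)=|x|_H$.

A *segment* is a set $S=\{v\in T\mid u\le v\le u'\}$, possibly empty. For $c\in V$, let $a(S,c)\in H$ have the coordinates $c_{|v|}$ for $v\in S$ and $0$ elsewhere. Then

$$K(s,a(S,c))\le4s|c|\qquad\text{if } n\ge1+1/s.\tag{8}$$

Indeed, suppose that $S$ consists of all non-empty prefixes of $u'$, and let $\mu$ distribute $c$ evenly over $\{\sigma\in\Sigma\mid\sigma\ge u'\}$. Then $\|\mu\|_1=|c|$ and $|a(S,c)-A\mu|_H\le|c|/(n-1)$. Any other segment is a difference of two such segments.

Below, $\|\cdot\|_2$ denotes the $L^2$-norm of a real or $H$-valued random variable.

**Proposition 4:** *Let $0<t\le1$ and $\varepsilon>0$. There are $s\in\,]0,t]$ and an integer $n_0\ge2$, depending only on $d,t,\varepsilon$, with the following property. If $n$ is a multiple of $n_0$ and $y$ is a $d$-martingale in $H$ with $|y_i|_H\le1$ for all $i$, then*

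$$\|K(s,y_1)\|_2\le6\sqrt d\,\beta+\varepsilon,\qquad\text{where }\ \beta=\max_i\|K(t,y_i-y_1)\|_2 .$$

**Proof:** We shall write $y_1$ as a combination of vectors $a(S,c)$, with coefficients controlled independently of $n$ and $N$, plus a remainder estimated in $H$. We use numbers $\eta,\lambda>0$ and positive integers $r,q$ with $r\mid q$, all to be chosen at the end. We assume that $mq\mid n$ and $n\ge1+1/s$, and put $\ell=n/r$, $h=n/q$. For any random variable $x$ we write $x(k)=\mathsf E(x\mid\mathcal F_k)$.

*Step 1: stopping times.* At each sample point take a minimizer $\mu_i$ for $K(t,y_i-y_1)$. Since this quantity is at most $2$,

$$y_i-y_1=A\mu_i+f_i,\qquad\|f_i\|_2\le\beta\le2,\qquad\|\mu_i\|_1\le2/t.$$

So $\mu=(\mu_1,\dots,\mu_d):\Sigma\to V^d$ satisfies $\|\mu\|_1\le\Lambda:=2d/t$. For every word $v$, including the empty one, put $w_v=\mu[v]$ and $\rho_v=|\mu|[v]$. Then

$$|w_v(k)|\le\rho_v(k),\qquad\sum_{|v|=l}\rho_v(k)\le\Lambda\quad(0\le l\le n).$$

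Let $Z$ be the set of words of lengths $0,\ell,2\ell,\dots,n$. For $z\in Z$, let $\tau_z$ be the first $k$ with $\rho_z(k)\ge\eta$. Clearly $z\le z'$ implies $\tau_z\le\tau_{z'}$. Since $\eta\,\mathsf P(\tau_z<\infty)\le\mathsf E\rho_z$, the number $\zeta$ of those $z$ with $\tau_z<\infty$ satisfies

$$\mathsf E\zeta\le\Gamma:=(r+1)\Lambda/\eta.\tag{9}$$

The sets

$$R_z=\{v\mid z<v,\ |v|\le|z|+\ell\}\qquad(z\in Z,\ |z|<n)$$

form a partition of $T$. For $v\in R_z$ put

$$\kappa_v=\min\{\tau_{z'}\mid z'\ge v,\ |z'|=|z|+\ell\}\ \ge\ \tau_z .$$

If $\kappa_v<\infty$, assign $v$ to the lexicographically first $z'$ attaining this minimum. Let $S_{z'}$ be the set of words assigned to $z'$. If $v$ is assigned to $z'$, so is every word between $v$ and $z'$. Thus $S_{z'}$ is empty or a segment ending at $z'$. It is determined at time $\tau_{z'}$, and these segments are pairwise disjoint.

For an $H$-valued random variable $x$ define

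$$\begin{aligned}(Ix)_v&=x_v(\tau_z)-x_v(0)&&(v\in R_z,\ \text{for each } z),\\ (M_zx)_v&=x_v(\kappa_v)-x_v(\tau_z)&&(v\in R_z),\\ (L_zx)_v&=x_v-x_v(\tau_z)&&(v\in S_z),\end{aligned}$$

the other coordinates of $M_zx$ and $L_zx$ being zero. In each coordinate, these are sums of martingale increments over disjoint predictable sets of times which together contain all times. Therefore

$$y_1=Iy_1+\sum_zM_zy_1+\sum_zL_zy_1,\qquad\|Ix\|_2^2+\sum_z\|M_zx\|_2^2+\sum_z\|L_zx\|_2^2\le\|x\|_2^2.\tag{10}$$

*Step 2: the term $Iy_1$.* A non-negative dyadic martingale at most doubles in one step. So $\rho_v(\tau_z)\le\rho_z(\tau_z)\le2\eta$ for $v\in R_z$, unless $\tau_z\equiv0$, in which case $(Ix)_v=0$. Hence

$$\|IA\mu_2\|_2^2\le\frac{2\eta}n\sum_{v\in T}\mathsf E\rho_v\le2\eta\Lambda .$$

The variables $Iy_1$ and $Iy_2$ are orthogonal, since $y_1$ and $y_2$ move at different times. Consequently

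$$\|Iy_1\|_2\le\|I(y_2-y_1)\|_2\le\beta+(2\eta\Lambda)^{1/2}.\tag{11}$$

*Step 3: the ratio $w_v/\rho_v$ changes little between $\tau_z$ and $\kappa_v$.* With the convention $0/0=0$, put

$$\alpha_z=\frac{w_z(\tau_z)}{\rho_z(\tau_z)}\in V^d,\qquad u_v(k)=w_v(k)-\rho_v(k)\alpha_z\quad(v\in R_z),$$

$$\varphi_v(k)=\frac{|w_v(k)|^2}{\rho_v(k)},\qquad E_j=\sum_{|z|=j\ell}\mathsf E\varphi_z(\tau_z).$$

Then $|\alpha_z|\le1$ and $0\le E_j\le\Lambda$. Let either $\theta_v=\tau_z$ for all $v\in R_z$, or $\theta_v=\kappa_v$ for all $v$. At time $\theta_v$ we have

$$|u_v|^2=\rho_v\big(\varphi_v-2\langle\alpha_z,w_v\rangle+|\alpha_z|^2\rho_v\big),$$

where $\rho_v\le\Lambda$ and the bracket is non-negative.

Fix $l$ with $j\ell<l\le(j+1)\ell$, and let $|z|=j\ell$. The sums of $w_v$ and $\rho_v$ over the words $v\in R_z$ of length $l$ are $w_z$ and $\rho_z$. Since $\alpha_z$ is $\mathcal F_{\tau_z}$-measurable, optional stopping gives

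$$\sum_{|v|=l}\mathsf E|u_v(\theta_v)|^2\le\Lambda\Big(\sum_{|v|=l}\mathsf E\varphi_v(\theta_v)-E_j\Big).$$

The function $|w|^2/\rho$ is sublinear on the cone $|w|\le\rho$. Thus each $\varphi_{z'}$ is a submartingale, and $\varphi_v\le\sum\varphi_{z'}$, the sum being over $z'\ge v$ of length $(j+1)\ell$. For these $z'$ we have $\theta_v\le\tau_{z'}$. So the right-hand side above is at most $\Lambda(E_{j+1}-E_j)$. Summing over $l$ and $j$, we find

$$\frac1n\sum_{v\in T}\mathsf E|u_v(\theta_v)|^2\le\frac{\Lambda^2}r.\tag{12}$$

*Step 4: the terms $M_zy_1$.* For $c\in V$ define a random vector $\Phi_zc$, supported on $R_z$, by

$$(\Phi_zc)_v=c_{|v|}\big(\rho_v(\kappa_v)-\rho_v(\tau_z)\big).$$

Write $\alpha_z=(\alpha_{z,1},\dots,\alpha_{z,d})$. For $v\in R_z$, the numbers $(M_zA\mu_i-\Phi_z\alpha_{z,i})_v$, $i=1,\dots,d$, are distinct coordinates of $u_v(\kappa_v)-u_v(\tau_z)$. Hence (12) yields

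$$\sum_z\sum_i\|M_zA\mu_i-\Phi_z\alpha_{z,i}\|_2^2\le4\Lambda^2/r.\tag{13}$$

Let $G$ be an atom of $\mathcal F_{\tau_z}$ in $\{\tau_z<\infty\}$. The vectors $\xi_i=M_zy_i$ are pairwise orthogonal in $\mathcal H=L^2(G;H)$, taken with the conditional probability. We apply Proposition 3 with $\Phi=\Phi_z$. Testing with $c=\alpha_{z,i}$, which is constant on $G$, gives

$$Q(\xi_i-\xi_1)\le2\|M_zf_i\|_{\mathcal H}^2+2\|M_zA\mu_i-\Phi_z\alpha_{z,i}\|_{\mathcal H}^2+\lambda|\alpha_{z,i}|^2.$$

On $G$, let $c_z$ be the minimizer defining $Q(\xi_1)$. On $\{\tau_z=\infty\}$, where $M_zy_1=0$, put $c_z=0$. Multiply by $\mathsf P(G)$ and sum over $G$ and $z$. The $R_z$ are disjoint, so (9), (10) and (13) show that $g'=\sum_z\Phi_zc_z$ satisfies

$$\Big\|\sum_zM_zy_1-g'\Big\|_2^2+\lambda\,\mathsf E\sum_z|c_z|^2\le18d\beta^2+\frac{72\Lambda^2}r+9\lambda\Gamma.\tag{14}$$

We next estimate $K(s,g')$ at a fixed sample point. Let $\nu\ge0$ be a function on $\Sigma$ with $\|\nu\|_1\le\Lambda$. The restriction of $(c_{|v|}\nu[v])_v$ to $R_z$, or to a segment, has the form $\sum_\sigma\nu(\sigma)a(S^\sigma,c)$ with segments $S^\sigma$. By (8), its $K(s,\cdot)$-norm is at most $4s\Lambda|c|$.

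For $v\in R_z$,

$$\rho_v(\kappa_v)-\rho_v(\tau_z)=\big(\rho_v-\rho_v(\tau_z)\big)-\sum_{z'\in Z\cap R_z}1_{S_{z'}}(v)\big(\rho_v-\rho_v(\tau_{z'})\big).$$

So, when $\tau_z<\infty$, the vector $\Phi_zc_z$ is a signed sum of at most $2\zeta$ such restrictions. It follows that

$$K(s,g')\le8s\Lambda\,\zeta^{3/2}\Big(\sum_z|c_z|^2\Big)^{1/2}.\tag{15}$$

*Step 5: the terms $L_zy_1$.* Call a segment a *piece* if the lengths of its words are $jh+1,\dots,(j+1)h$ for some $j$. Each $S_z$ is a union of pieces and of fewer than $h$ further words. Let $\pi_z$ be the orthogonal projection of $H$ onto the span of the vectors $a(S,c)$, where $c\in V$ and $S\subset S_z$ is a piece.

Both $S_z$ and $\pi_z$ are determined at time $\tau_z$. Hence $(1-\pi_z)L_zy_1$ and $(1-\pi_z)L_zy_2$ are orthogonal, and

$$\|(1-\pi_z)L_zy_1\|_2\le\|L_zf_2\|_2+\|(1-\pi_z)L_zA\mu_2\|_2.$$

At each sample point, $L_zA\mu_2$ is the restriction to $S_z$ of $A\nu$, where $\nu=\mu_2-\mathsf E(\mu_2\mid\mathcal F_{\tau_z})$ and $\|\nu\|_1\le2\Lambda$. Along $S_z$, both the modulus and the total variation of $v\mapsto\nu[v]$ are at most $2\Lambda$. Replace $\nu[v]$ by its first value on each piece, and by zero on the remaining words. This shows that

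$$|(1-\pi_z)L_zA\mu_2|_H^2\le\frac hn\,(4\Lambda^2+4\Lambda^2)=\frac{8\Lambda^2}q .$$

At most $\zeta$ of the disjoint sets $S_z$ are non-empty. Therefore $g''=\sum_z\pi_zL_zy_1$ satisfies

$$\Big\|\sum_zL_zy_1-g''\Big\|_2\le\beta+(8\Lambda^2\Gamma/q)^{1/2}.\tag{16}$$

Write $g''=\sum_Sa(S,c_S)$, a sum over at most $q\zeta$ disjoint pieces. Since $m\mid h$, we have $|a(S,c)|_H^2=|c|^2/(mq)$. So (10) and (8) give

$$\mathsf E\sum_S|c_S|^2\le mq,\qquad K(s,g'')\le4s\Big(q\zeta\sum_S|c_S|^2\Big)^{1/2}.\tag{17}$$

*Step 6: choice of the parameters.* Put $g=g'+g''$. By (10), (11), (14) and (16),

$$\|y_1-g\|_2\le(2+\sqrt{18d})\beta+(2\eta\Lambda)^{1/2}+\Big(\frac{72\Lambda^2}r+9\lambda\Gamma\Big)^{1/2}+\Big(\frac{8\Lambda^2\Gamma}q\Big)^{1/2}.$$

Choose first $\eta$ and $r$, which fixes $\Gamma$, and then $\lambda$ and $q$, so that the last three terms add up to at most $\varepsilon/2$. Then $\|y_1-g\|_2\le6\sqrt d\,\beta+\varepsilon/2$.

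Let $\Xi=1+\zeta+\sum|c_z|^2+\sum|c_S|^2$. By (9), (14), (15) and (17), we have $\mathsf E\Xi\le C_1$ and $K(s,g)\le C_2s\,\Xi^2$, where $C_1,C_2$ depend only on $d,t,\varepsilon$. Since $K(s,y_1)\le1$,

$$K(s,y_1)\le|y_1-g|_H+\min\{1,K(s,g)\}.$$

Moreover,

$$\mathsf E\min\{1,K(s,g)\}^2\le\mathsf EK(s,g)^{1/2}\le C_1(C_2s)^{1/2}.$$

Choose $s\le t$ so that this is at most $\varepsilon^2/4$. Finally, take for $n_0$ a multiple of $mq$ with $n_0\ge1+1/s$ ■

**Theorem 2:** *For every integer $d\ge3$ there is a separable superreflexive Banach space $X$ with $d(X)=d$.*

**Proof:** Fix an integer $J\ge1$ and put $\varepsilon=2^{-J-4}$, $t_J=1$. For $j=J,\dots,1$, apply Proposition 4 to $t_j$ and $\varepsilon$, and let $t_{j-1}=\min\{s,t_j/4\}$. Choose a common multiple $n$ of $m$ and of the resulting integers $n_0$, with $n\ge m/t_0^2$. Let $X_J$ be the space $H$ with the norm

$$\|x\|^2=\sum_{j=0}^J4^{-j}K(t_j,x)^2.$$

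Then $4^{-J}|x|_H^2\le\|x\|^2\le\frac43|x|_H^2$. Let $X$ be the $\ell_2$-sum of the finite-dimensional spaces $X_J$.

*We show that $d(X)\le d$.* We first verify (2) in $X_J$ with $\delta=1/(60d)$. Let $D(y(k))\le\delta$ for all $k$. Stop the martingale when $\|y(k)\|\ge1$, and call the result $y$ again. By (1), $\|y\|\le2$, so $|y_i|_H\le2^{J+1}$. Proposition 4, applied to $2^{-J-1}y$, gives

$$\mathsf EK(t_j,y_1)^2\le72d\sum_i\mathsf EK(t_{j+1},y_i-y_1)^2+\tfrac1{32}\qquad(j<J).$$

By orthogonality, $\mathsf EK(t_J,y_1)^2\le\mathsf EK(t_J,y_2-y_1)^2$. Multiply by $4^{-j}$ and add. The shift from $j$ to $j+1$ costs only a factor $4$, so

$$\mathsf E\|y_1\|^2\le289d^2\delta^2+\tfrac1{24}<\tfrac18.$$

On $\{y^*\ge1\}$ we have $\|y_1\|\ge1/2$. This event therefore has probability at most $1/2$, which proves (2).

By Proposition 1, inequality (3) holds in every $X_J$ for $p=2$, with $C$ depending only on $d$. Thus

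$$\sum_i\mathsf E\|y_i\|^2\le dC^2\sum_{i,j}\mathsf E\|y_i-y_j\|^2$$

in each $X_J$, and by summation also in $X$. Theorem 1 gives $d(X)\le d$, and $X$ is superreflexive by Proposition 2.

*We show that $d(X)>m=d-1$.* In $X_J$, choose $\sigma\in\Sigma$ uniformly at random, one letter at a time. Let $v_k$ be its prefix of length $k$, and let $e_v$ denote the coordinate vectors. For $i=1,\dots,m$ put

$$y_i=\sum_{\substack{1\le k\le n\\ k\equiv i\ (\mathrm{mod}\ m)}}\Big(e_{v_k}-\frac1n\sum_{v>v_{k-1},\,|v|=k}e_v\Big).$$

Then $y=(y_1,\dots,y_m)$ is the final value of a martingale (not a dyadic one) which starts at $0$ and moves one variable at a time. Since $|y_i|_H^2\le1/m$, it stays in $B_J^m$, where $B_J$ is the unit ball of $X_J$.

For $i\ne l$, let $\mu$ be concentrated at $\sigma$, with value the difference of the $i$-th and $l$-th unit vectors of $\mathbf R^m$. Then $\|\mu\|_1=\sqrt2$ and $|y_i-y_l-A\mu|_H\le n^{-1/2}\le t_0$. So $K(t_j,y_i-y_l)\le3t_j\le3\cdot4^{j-J}$, whence

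$$D(y)\le4\cdot2^{-J}.\tag{18}$$

On the other hand, the functional $\psi(x)=\frac1n\sum_kx_{v_k}$ satisfies $|\psi(x)|\le|x|_H$. Complete periods of a vector $c\in V$ have sum zero, so $|\psi(A\mu)|\le\frac mn\|\mu\|_1\le t_0\|\mu\|_1$ for all $\mu:\Sigma\to V$. Hence

$$\|y_1\|\ge K(t_0,y_1)\ge\psi(y_1)=\frac{1-1/n}m\ge\frac1{2m}.\tag{19}$$

Suppose that $F$ is separately convex on $B_J^m$ with Lipschitz constant $L$, and that $|F^\Delta(a)+\|a\||\le1/(8m)$ on $B_J$. Jensen's inequality, (18) and (19) give

$$-\frac1{8m}\le F(0)\le\mathsf EF(y)\le-\frac3{8m}+4L\,2^{-J},$$

that is,

$$L\ge2^J/(16m).\tag{20}$$

Every $F\in\mathcal S_m(X)$ is Lipschitzian on $B^m$, and $J$ is arbitrary. So no such $F$ has a diagonal within $1/(8m)$ of $-\|\cdot\|$ on $B$ ■

**Remark:** Thus $d(X)$ takes each of the values $2,3,\dots,\infty$. It equals $2$ for Hilbert spaces and, by Proposition 2, it is infinite for non-reflexive spaces. The spaces of Theorem 2 are not UMD. For $d=3$ we obtain a non-UMD space carrying a separately convex function of three variables which satisfies (5).

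## 4. Applications

We now replace the minimization of $g$ over $\Omega\subset B$ by the minimization of a separately convex function over $\Omega^d$. If $\Omega$ is convex, the new problem is convex in each block of variables. We write $\partial_iF$ for the subdifferential of $F$ in its $i$-th variable.

**Theorem 3:** *Let $d(X)\le d$, let $g:B\to\mathbf R$ be uniformly continuous, and let $\varepsilon>0$. There is $F\in\mathcal S_d(X)$ such that*

a) *$g\le F^\Delta\le g+\varepsilon$ on $B$;*

b) *for every non-empty $\Omega\subset B$ we have $\inf_{\Omega^d}F=\inf_\Omega F^\Delta$, and every minimizer of $F$ on $\Omega^d$ has the form $(a,\dots,a)$ with $g(a)\le\inf_\Omega g+\varepsilon$;*

c) *for distinct $a,b\in B$ there are $c\in\,]a,b[$ and $x_i^*\in\partial_iF(c,\dots,c)$ with*

$$|g(b)-g(a)-\langle x_1^*+\dots+x_d^*,\,b-a\rangle|\le\varepsilon .$$

*One may take $\varepsilon=0$ if there are $p>1$, $\lambda>0$ and a bounded family $(\xi_a)$ in $X^*$ such that*

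$$g(u)\ge g(a)+\langle\xi_a,u-a\rangle-\lambda\|u-a\|^p\qquad(a,u\in B).\tag{21}$$

*This is the case, in particular, if $g$ has a Hölder continuous derivative on $B$.*

**Proof:** The function (6) satisfies a). Under (21), use the given $p$ and $\lambda$, and add $\langle\xi_a,x_1-a\rangle$ inside the supremum in (6). Then $F^\Delta=g$ on $B$.

In either case, let $L$ be a Lipschitz constant of $F$ on $B^d$ and replace $F$ by $F+(L+1)D$. The diagonal is unchanged, and now $F(x)\ge F^\Delta(x_1)+D(x)$ on $B^d$. This gives b).

Let $F_i'$ denote the directional derivative in the $i$-th variable. Repeated application of [12: Corollary 3] shows that $h\mapsto\sum_iF_i'(c,\dots,c;h)$ is a first order convex approximation for $F^\Delta$ at $c$, that is, a continuous sublinear majorant of its upper Dini derivative. For fixed $h$, each summand is an infimum of continuous difference quotients, hence upper semicontinuous in $c$.

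By the mean value theorem [12: Theorem 1], $F^\Delta(b)-F^\Delta(a)=\langle x^*,b-a\rangle$ for some $c\in\,]a,b[$ and some subgradient $x^*$ of this approximation at $0$. The Moreau–Rockafellar theorem gives $x^*\in\sum_i\partial_iF(c,\dots,c)$, and c) follows from a) ■

The number of blocks cannot be reduced even for concave objectives satisfying (21).

**Corollary 1:** *If $3\le d=d(X)<\infty$, there is a concave function on $B$ which is the diagonal of a member of $\mathcal S_d(X)$ but is not a uniform limit of diagonals of members of $\mathcal S_{d-1}(X)$.*

**Proof:** Take $g=-\|\cdot\|_0^p$ from Proposition 2, and let $-\xi_a$ be a subgradient of $\|\cdot\|_0^p$ at $a$. Then (7) implies (21), so $g$ is a diagonal in $d$ variables. A sufficiently close approximation in $d-1$ variables would satisfy condition b) of Theorem 1, with $G$ the interior of $\frac14B$. This would give $d(X)\le d-1$ ■

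In finite dimensions, the same distinction appears in the Lipschitz constants of the reformulations.

**Corollary 2:** *Let $d\ge3$ and $0<\varepsilon\le1/(8d)$, and let $X_J$ be the finite-dimensional spaces from the proof of Theorem 2. Every function on $B_J$ with Lipschitz constant $1$ is within $\varepsilon$ of the diagonal of a separately convex function on $B_J^d$ whose Lipschitz constant is bounded in terms of $d$ and $\varepsilon$ only. With $d-1$ variables, the function $-\|\cdot\|$ requires a Lipschitz constant of at least $2^J/(16d)$.*

**Proof:** For $p=2$ the constant in (3), and hence that in (5), is independent of $J$. So is a Lipschitz constant of $U$ on $(2B_J)^d$. The first assertion follows from (6) with $\lambda=1/(4\varepsilon)$. The second follows from (20) ■

Finally, with fewer than $d(X)$ variables the obstruction is already local.

**Proposition 5:** *Let $2\le d<d(X)$, let $W\subset X$ be open and convex, and let $F:W^d\to\mathbf R$ be continuous and separately convex. Then there are no $a\in W$ and $\gamma,p>0$ such that*

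$$F^\Delta(u)\le F^\Delta(a)-\gamma\|u-a\|^p\quad\textit{for all $u$ near $a$}.$$

**Proof:** Suppose there were. For small $r>0$, the function $x\mapsto F(a+rx_1,\dots,a+rx_d)$ would be bounded on $B^d$ and would satisfy condition b) of Theorem 1, with $G$ the interior of $\frac14B$. Hence $d(X)\le d$, a contradiction ■
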